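# Equivalence Can Be Easier than Containment for Rule-Based Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivalence of two queries is normally decided by two containment tests. We ask whether this is optimal for ontology-mediated queries (OMQs) from different rule-based languages, as when one checks that a non-recursive program is a correct rewriting of a guarded OMQ. It is not. Containment of guarded in non-recursive OMQs is known to be 3ExpTime-complete, and we show that their equivalence is 2ExpTime-complete. The same gap occurs for guarded and sticky OMQs over schemas of unbounded arity. Here we also prove that containment is 3ExpTime-complete, which corrects a 2ExpTime upper bound stated by Barceló, Berger and Pieris. If the arity, the size of each rule and the size of the query in the guarded OMQ are bounded, then equivalence to a given union of conjunctive queries is ExpTime-complete, whereas containment in it is 2ExpTime-complete. The separations are unconditional, and all upper bounds extend from guarded to frontier-guarded rules, with constants allowed.

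## 1. Introduction

**Motivation and goals.** An ontology-mediated query (OMQ) combines a database query with an ontology, here a set of tuple-generating dependencies (tgds). Barceló, Berger and Pieris [5] studied containment for the OMQ languages given by linear, sticky, non-recursive and guarded sets of tgds. They also allowed the two queries to come from different languages. The hardest case they found is of this kind: containment of a guarded OMQ in a non-recursive one is 3ExpTime-complete.

A main reason to compare queries across languages is that one is meant to replace the other. A guarded OMQ may be recursive, so one would like to replace it by a non-recursive program that a relational system can execute. The replacement is correct if the two queries are *equivalent*. This leads to our question:

> *Is equivalence between a guarded OMQ and an OMQ from another language as hard as containment?*

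We know of no earlier work that treats it as a separate problem.

**The context.** The two problems are usually identified because $Q_1\subseteq Q_2$ holds iff $Q_1\vee Q_2\equiv Q_2$. For instance, the union of a Datalog program and a non-recursive one is a Datalog program. Accordingly, both containment of Datalog in non-recursive Datalog and their equivalence are 3ExpTime-complete [11]. But the union of a guarded and a non-recursive OMQ is, as written, neither guarded nor non-recursive. We show that no other polynomial-time reduction can take the place of this one.

| $Q_2$ | Arbitrary arity | Bounded arity | $Q_1$ of bounded width |
|---|---|---|---|
| Linear | 2ExpTime (2ExpTime) | 2ExpTime (2ExpTime) | **ExpTime** (2ExpTime) |
| Sticky | **2ExpTime** (3ExpTime) | 2ExpTime (2ExpTime) | **ExpTime** (2ExpTime) |
| Non-recursive | **2ExpTime** (3ExpTime) | **2ExpTime** (3ExpTime) | not settled |

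*Table 1: Completeness results for $Q_1\equiv Q_2$ with $Q_1$ guarded, and in parentheses for $Q_1\subseteq Q_2$. Bold entries mark a gap. Width is defined in Section 2. The containment entries of the last row are from [5].*

**Our contributions.** Table 1 summarizes the results, which fall into three groups.

*Equivalence.* Equivalence of a frontier-guarded OMQ and a linear, sticky or non-recursive OMQ is 2ExpTime-complete (Theorem 6). For the latter three languages, every answer is supported by at most $k$ database facts, with $k$ at most exponential. The difficulty is to check that the same is true of the frontier-guarded query. We reduce this to a containment between copies of that query alone. The second query is then needed only on small databases.

The closest work is by Barceló, Berger, Lutz and Pieris [4], who decide in 2ExpTime whether *some* such bound $k$ exists. Their cost automata measure the height of derivations and do not test a given bound on the number of facts. Their automaton for minimal databases costs an additional exponential. We avoid that cost by colouring the facts with $k+1$ colours. The underlying pigeonhole argument is the one that Larose, Loten and Tardif use for critical obstructions of constraint satisfaction problems [14, Lemma 4.2].

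*Containment in sticky OMQs.* Theorem 26 of [5] states that containment of guarded in sticky OMQs is in 2ExpTime. We prove that it is 3ExpTime-complete, so this part of that theorem is false (Theorem 11). The bound does hold when the data schema has bounded arity, and we supply a proof.

*Applications.* For guarded OMQs of bounded width, checking a proposed rewriting into a union of conjunctive queries (UCQ) is ExpTime-complete. This covers atomic queries under $\mathcal{ELHI}$ ontologies. We also show that equivalence of monadic and non-recursive Datalog programs is 2ExpTime-complete, one exponential below the bound of [11] for arbitrary programs.

**Discussion on applicability.** A rewriting must be sound and complete. For non-recursive rewritings of guarded OMQs, our results say that completeness is exponentially cheaper to check once soundness is known. The procedures enumerate databases, and are meant to establish worst-case bounds rather than to be implemented as they stand.

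**Organization.** Section 2 fixes notation, and Section 3 introduces the problem. Section 4 treats equivalence, and Section 5 treats containment. Section 6 gives applications, and Section 7 concludes. The two longer proofs are given in full in the appendix.

## 2. Preliminaries

**Databases and queries.** An $\mathbf S$-*database* is a finite set of facts over the schema $\mathbf S$. An *instance* may be infinite and may contain nulls. We write $\mathit{dom}(I)$ for the set of terms in $I$, and $\mathit{ar}(\mathbf S)$ for the maximum arity in $\mathbf S$. Conjunctive queries (CQs) and UCQs may contain constants. We admit the empty CQ $\top$ and the empty union.

**Tgds.** A *tgd* is a sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, with implicit universal quantifiers. Its *body* $\phi$ and *head* $\psi$ are conjunctions of atoms, possibly with constants, and the body may be empty. The *frontier* consists of the variables common to body and head. We use five classes of finite sets of tgds.

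- $\mathbb L$ (*linear*): every body has at most one atom.
- $\mathbb G$ (*guarded* [8]): every non-empty body has an atom that contains all its variables.
- $\mathbb{FG}$ (*frontier-guarded* [2]): every non-empty frontier is contained in a body atom, the *guard*. Thus $\mathbb L\subseteq\mathbb G\subseteq\mathbb{FG}$.
- $\mathbb{NR}$ (*non-recursive*): the graph with edges from the body predicates of each tgd to its head predicates is acyclic.
- $\mathbb S$ (*sticky* [9]): no marked variable occurs twice in a body.

Marking is inductive. A body variable $x$ is marked if some head atom of its tgd omits it. It is also marked if it occurs in a head atom $\alpha$, and some body atom in the set has the predicate of $\alpha$ and no unmarked variable at the positions of $x$ in $\alpha$. In particular, nothing is marked if the tgds are constant-free and every head atom contains all body variables of its tgd.

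**Ontology-mediated queries.** An *OMQ* is a triple $Q=(\mathbf S,\Sigma,q)$ consisting of a data schema, a set of tgds and a UCQ. For an $\mathbf S$-database $D$, the set $Q(D)$ contains the tuples of constants that are answers to $q$ in every model of $\Sigma$ containing $D$. Equivalently, they are the answers to $q$ in the chase of $D$ under $\Sigma$. For Boolean $Q$ we write $D\models Q$. Each symbol above also denotes the corresponding language of OMQs.

The *size* of an OMQ is its number of symbols, with arities written in unary. Its *width* is the least $w\ge1$ that bounds:

- the arities of its predicates, including those of $\mathbf S$;
- the number of its answer variables;
- the number of atoms and of variables in each body, each head and each disjunct.

The width does not restrict the number of predicates, tgds or disjuncts.

We use two facts about the languages $\mathbb L$, $\mathbb S$ and $\mathbb{NR}$.

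**Proposition 1** ([5, Propositions 12, 14 and 17], based on [12]). *An OMQ of size $n$ with data schema $\mathbf S$ is equivalent to a UCQ whose disjuncts have at most $n$ atoms if it is linear, $n(n+1)^{\mathit{ar}(\mathbf S)}$ atoms if it is sticky, and $n^{n+1}$ atoms if it is non-recursive.*

**Proposition 2.** *Evaluation of linear and sticky OMQs is in ExpTime. A linear, sticky or non-recursive OMQ of size $n$ can be evaluated on a database of size $2^{\mathrm{poly}(n)}$ in time doubly exponential in $n$.*

*Proof.* For the first statement see [5, Propositions 2 and 4] and [9]. It implies the second for $\mathbb L$ and $\mathbb S$. For $\mathbb{NR}$, compute the chase in at most $n+1$ rounds, following the predicate graph. If there are at most $T\ge \max(n,2)$ terms before a round, there are at most $T+nT^n\le T^{n+2}$ after it. So the chase has doubly exponential size, and we can try all assignments of the query variables. ∎

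## 3. OMQ Equivalence: The Basics

Let $Q_1$ and $Q_2$ have the same data schema $\mathbf S$ and the same number of answer variables. We write $Q_1\subseteq Q_2$ if $Q_1(D)\subseteq Q_2(D)$ for all $\mathbf S$-databases $D$, and $Q_1\equiv Q_2$ if equality always holds.

> PROBLEM: $\mathsf{Equiv}(\mathbb O_1,\mathbb O_2)$
>
> INPUT: OMQs $Q_1\in\mathbb O_1$ and $Q_2\in\mathbb O_2$.
>
> QUESTION: Is $Q_1\equiv Q_2$?

The problem $\mathsf{Cont}(\mathbb O_1,\mathbb O_2)$ asks instead whether $Q_1\subseteq Q_2$.

### 3.1 Containment vs. Equivalence

The union $Q_1\vee\dots\vee Q_r$ of OMQs over $\mathbf S$ is again an OMQ. Give each $Q_i$ private copies of all predicates, add tgds $R(\bar x)\to R_i(\bar x)$ that fill the copies of the data predicates, and take the disjunction of the queries. This preserves guardedness, frontier-guardedness and any common bound on the width. Unions let us import lower bounds from the following result.

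**Proposition 3** ([6, Theorem 17]). *Containment of a Boolean monadic Datalog program in a CQ is 2ExpTime-hard, even without constants, with arity at most two, and with tree-shaped rule bodies.*

Tree-shaped bodies can be split, using fresh unary predicates, into guarded bodies with at most two atoms. The program is then a guarded OMQ $P$ of width at most two. A CQ $q$ is an OMQ with empty ontology, and $P\subseteq q$ iff $P\vee q\equiv q$. Hence:

**Proposition 4.** *For $\mathbb C\in\{\mathbb L,\mathbb S,\mathbb{NR}\}$, both $\mathsf{Cont}(\mathbb G,\mathbb C)$ and $\mathsf{Equiv}(\mathbb G,\mathbb C)$ are 2ExpTime-hard, even for arity at most two.*

### 3.2 Boolean Queries and Their Supports

For upper bounds it suffices to consider Boolean OMQs. Given $Q$ with answer variables $\bar x$, add a fresh data predicate $\mathit{Ans}$, conjoin $\mathit{Ans}(\bar x)$ to each disjunct, and quantify $\bar x$. The new query holds iff some $\mathit{Ans}$-tuple is an answer to $Q$ on the remaining facts.

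This transformation preserves containment and non-containment, and leaves the ontology unchanged. It adds at most one to the width, and one atom to each disjunct of a UCQ rewriting.

Let $Q$ be Boolean. A *minimal support* of $Q$ is a database that satisfies $Q$ while none of its proper subsets does. Let $s(Q)\in\mathbb N\cup\{\infty\}$ be the supremum of the number of facts in a minimal support, with $s(Q)=0$ if there is none.

**Lemma 5.** *Let $Q,Q_1,Q_2$ be Boolean OMQs.*

1. *$s(Q)\le k$ iff $Q$ is equivalent to a UCQ whose disjuncts have at most $k$ atoms.*
2. *Suppose $s(Q_2)\le k$. Then $Q_1\equiv Q_2$ iff $s(Q_1)\le k$ and the two queries agree on all databases with at most $k$ facts.*

*Proof.* (1) A match of a disjunct with at most $k$ atoms uses at most $k$ facts. Conversely, take the databases with at most $k$ facts that satisfy $Q$, and turn the constants that do not occur in $Q$ into variables. Up to renaming, this gives finitely many CQs. Their union implies $Q$, since $Q$ is preserved under homomorphisms that fix its constants. It is implied by $Q$ if $s(Q)\le k$.

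(2) Equivalent queries have the same minimal supports. Conversely, a query with $s(Q)\le k$ holds in $D$ iff it holds in a subset of $D$ with at most $k$ facts. ∎

### 3.3 Plan of Attack

Proposition 1 supplies a bound $k$ on $s(Q_2)$, and the two parts of Lemma 5 give two ways to use it.

- For equivalence, Section 4 uses part 2 and tests whether $s(Q_1)\le k$. This produces OMQs with many tgds but unchanged width.
- For containment, Section 5 uses part 1 and replaces $Q_2$ by a UCQ. The width now grows with $k$, which costs an exponential. We show that this cost is unavoidable.

## 4. Equivalence Across Languages

Our main result is the following.

**Theorem 6.** *For $\mathbb C\in\{\mathbb L,\mathbb S,\mathbb{NR}\}$, the problems $\mathsf{Equiv}(\mathbb G,\mathbb C)$ and $\mathsf{Equiv}(\mathbb{FG},\mathbb C)$ are 2ExpTime-complete. The lower bounds hold for arity at most two and without constants.*

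**A first glimpse.** The lower bounds come from Proposition 4. For the upper bound, we must detect a minimal support with more than $k$ facts. Such a support can be very large, and minimality is a condition on every one of its facts. It is enough, however, to find a database that satisfies the query and has $k+1$ disjoint indispensable parts.

### 4.1 Colouring the Facts

Let $Q=(\mathbf S,\Sigma,q)$ be Boolean, and let $K=\{0,\dots,k\}$. The schema $\mathbf S_K$ has a fresh copy $R^j$ of each $R\in\mathbf S$ for each colour $j\in K$. An $\mathbf S_K$-database is thus a tuple $(D_0,\dots,D_k)$ of $\mathbf S$-databases. For $J\subseteq K$ define

$$Q_J=\big(\mathbf S_K,\ \Sigma\cup\{R^j(\bar x)\to R(\bar x)\mid R\in\mathbf S,\ j\in J\},\ q\big).$$

Then $(D_0,\dots,D_k)\models Q_J$ iff $\bigcup_{j\in J}D_j\models Q$.

**Proposition 7.** *$s(Q)\le k$ iff $\;Q_K\subseteq\bigvee_{i\in K}Q_{K\setminus\{i\}}$.*

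*Proof.* Suppose that $s(Q)\le k$ and $\bigcup_jD_j\models Q$. Some subset with at most $k$ facts satisfies $Q$. For each of these facts choose one $j$ such that $D_j$ contains it. Some colour $i$ is never chosen, so $Q_{K\setminus\{i\}}$ holds.

Suppose that $s(Q)>k$. Partition a minimal support with more than $k$ facts into non-empty sets $D_0,\dots,D_k$. This tuple satisfies $Q_K$. By minimality it satisfies no $Q_{K\setminus\{i\}}$. ∎

### 4.2 Containment in Terms of Width

For exponential $k$, the OMQs in Proposition 7 have exponential size. We therefore need a bound for containment that separates size from width.

**Proposition 8.** *Containment between Boolean frontier-guarded OMQs of total size $n$ and width at most $w$ is decidable in time $2^{n^{O(w)}}$.*

Bounds of this shape are not new. One is proved for Horn description logics in [6, Theorem 6], and one is indicated for guarded OMQs in [5, Section 5]. See [7] for frontier-guarded Datalog. We need the statement with constants and arbitrarily many disjuncts, so the appendix gives a self-contained proof.

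If $Q$ has size $n$ and width $w$, both sides in Proposition 7 have size $O((k+1)^2n)$ and width at most $w$. Hence:

**Corollary 9.** *For a Boolean frontier-guarded OMQ $Q$ of size $n$ and width $w$, one can decide whether $s(Q)\le k$ in time $2^{((k+1)n)^{O(w)}}$. In particular, this problem is in 2ExpTime when $k$ is given in binary.*

### 4.3 The Decision Procedure

The next statement does not depend on the language of the second query.

**Proposition 10.** *Let $Q_1,Q_2$ be Boolean OMQs of total size $n$, where $Q_1$ is frontier-guarded and has width $w$. Given $k\ge s(Q_2)$, one can decide whether $Q_1\equiv Q_2$ in time $2^{((k+1)n)^{O(w)}}$, using an oracle that evaluates $Q_2$ on databases with at most $k$ facts.*

*Proof.* We check the conditions of Lemma 5(2). Corollary 9 decides whether $s(Q_1)\le k$.

The data schema has arity at most $w$. Up to renaming, a database with at most $k$ facts therefore uses only the constants of the two OMQs and $kw$ further ones. There are at most $(n(n+kw)^w+1)^k$ such databases $D$.

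For each of them, the oracle evaluates $Q_2$. We evaluate $Q_1=(\mathbf S,\Sigma_1,q_1)$ by Proposition 8, using

$$D\models Q_1\iff(\mathbf S,\varnothing,\top)\subseteq(\mathbf S,\ \Sigma_1\cup\{\top\to\alpha\mid\alpha\in D\},\ q_1).$$

The total time is within the stated bound. ∎

*Proof of Theorem 6.* After passing to Boolean queries, Proposition 1 gives a bound $k=2^{\mathrm{poly}(n)}$ on $s(Q_2)$. Since $w\le n$, Proposition 10 takes doubly exponential time. By Proposition 2, so does each oracle call. ∎

## 5. Containment Revisited

For non-recursive OMQs, the gap between equivalence and containment already follows from Theorem 6 and the lower bound in [5]. We now show that it also occurs for sticky OMQs.

**Theorem 11.** *For $\mathbb C\in\{\mathbb S,\mathbb{NR}\}$, the problems $\mathsf{Cont}(\mathbb G,\mathbb C)$ and $\mathsf{Cont}(\mathbb{FG},\mathbb C)$ are 3ExpTime-complete over schemas of unbounded arity. Hardness holds even if the right-hand ontology is both sticky and non-recursive, all tgds are free of constants and existential quantifiers, and both queries consist of one atom.*

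*The two problems are 2ExpTime-complete for $\mathbb C=\mathbb L$, and for $\mathbb C=\mathbb S$ when the arity of the data schema is bounded by a constant that is at least two.*

The procedure for sticky OMQs in [5, Section 6.2] rewrites the right-hand query into a UCQ and compares the guarded query with one disjunct at a time. This is where the argument fails, since a query can be contained in a union without being contained in any of its members.

**Upper bounds.** Pass to Boolean queries, and let $k\ge s(Q_2)$ be the bound from Proposition 1. Construct the UCQ from the proof of Lemma 5(1). This takes at most doubly exponential time by Proposition 2. The UCQ has size $2^{\mathrm{poly}(k,n)}$ and width $\mathrm{poly}(k,n)$, so Proposition 8 decides containment in it in time $2^{2^{\mathrm{poly}(k,n)}}$. The number $k$ is at most exponential. It is polynomial for linear OMQs, and for sticky OMQs with a data schema of bounded arity.

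**Lower bounds.** The 2ExpTime lower bounds are in Proposition 4. For 3ExpTime-hardness we simulate an alternating Turing machine with a tape of length $2^{2^m}$. As in [11], the left-hand query requires a candidate computation and the right-hand query finds errors in it.

Each tape cell carries an address of $2^m$ bits, stored in a relation with $m$ arguments for the bit position. The main task is to recognize two cells $x,x'$ with equal addresses. Let the variables $z,o$ stand for zero and one. We record the positions at which the two addresses agree in a predicate $E_m$, and then apply

$$E_j(x,x',\bar y,z,z,o),\ E_j(x,x',\bar y,o,z,o)\ \to\ E_{j-1}(x,x',\bar y,z,o)$$

for $j=m,\dots,1$, where $\bar y=y_1,\dots,y_{j-1}$. These tgds compare $2^m$ bits without ever dropping a variable, so they are sticky. Rules of this shape are used in [5, Proposition 18] to force large databases. The full reduction is in the appendix.

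Theorems 6 and 11 and the time hierarchy theorem answer our question.

**Corollary 12.** *For $\mathbb C\in\{\mathbb S,\mathbb{NR}\}$ and unbounded arity, there is no polynomial-time reduction, even a Turing reduction, from $\mathsf{Cont}(\mathbb G,\mathbb C)$ to $\mathsf{Equiv}(\mathbb{FG},\mathbb C)$.*

The reduction also shows a limit of Theorem 6. Its instances satisfy $Q_1\subseteq Q_2$ iff $Q_1\vee Q_2\equiv Q_2$. Equivalence thus becomes 3ExpTime-hard as soon as the first query may be a union of a guarded and a sticky OMQ.

## 6. Applications

### 6.1 Verifying UCQ Rewritings

For OMQs of bounded width, the gap appears already when the second query is a plain UCQ.

**Theorem 13.** *Fix $w\ge2$. Let $Q_1$ range over the frontier-guarded OMQs of width at most $w$, and $Q_2$ over the linear or sticky OMQs of any width. Deciding $Q_1\equiv Q_2$ is ExpTime-complete, while deciding $Q_1\subseteq Q_2$ is 2ExpTime-complete. Both lower bounds hold when $Q_1$ is guarded and $Q_2$ is a CQ.*

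*Proof.* The common data schema has arity at most $w$, so Proposition 1 gives a polynomial $k$. Propositions 10 and 2 then decide equivalence in exponential time.

Subsumption $A\sqsubseteq B$ between concept names under an $\mathcal{ELI}$ ontology is ExpTime-hard [1]. In normal form, such an ontology is a set $\Sigma$ of guarded tgds of width at most two. The subsumption holds iff $(\{A\},\Sigma,B(x))\equiv(\{A\},\varnothing,A(x))$.

The bounds for containment follow from Theorem 11 and Proposition 3. ∎

Role inclusions are linear tgds of width two. The upper bound for equivalence therefore covers atomic queries under $\mathcal{ELHI}$ ontologies.

### 6.2 Eliminating Recursion

Monadic Datalog rules are frontier-guarded. Theorem 6, together with Proposition 3 and the union argument of Section 3.1, gives:

**Corollary 14.** *Equivalence of a Boolean monadic Datalog program and a non-recursive Datalog program is 2ExpTime-complete.*

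We can also search for a short rewriting. Up to renaming of variables, auxiliary predicates and new constants, there are only exponentially many candidates of a given size. Applying Theorem 6 to each gives:

**Corollary 15.** *Let $\mathbb C\in\{\mathbb L,\mathbb S,\mathbb{NR}\}$. Given a frontier-guarded OMQ $Q$ and a number $\ell$ in unary, one can decide in 2ExpTime whether $Q$ is equivalent to an OMQ in $\mathbb C$ of size at most $\ell$, and construct one if so.*

## 7. Conclusions

Between guarded OMQs and non-recursive ones, or sticky ones of unbounded arity, equivalence is exponentially easier than containment. Equivalence forces the guarded query to have small supports, and this can be tested without looking at the rules of the other query.

We leave open the exact complexity of equivalence between a guarded OMQ of bounded width and a non-recursive OMQ. Our results place it between ExpTime and 2ExpTime. It would also be interesting to know whether a similar gap exists for disjunctive ontologies, since the pigeonhole argument of Proposition 7 needs only monotonicity.

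---

# APPENDIX

## PROOFS OF SECTION 4

### Proof of Proposition 8

Let $Q_i=(\mathbf S,\Sigma_i,q_i)$, for $i\in\{1,2\}$, be Boolean frontier-guarded OMQs of total size $n$ and width at most $w\le n$. The proof uses amalgamation and type elimination, both standard for guarded logics [3, 13].

Let $C$ be the set of constants in $Q_1$ and $Q_2$. We call both constants and nulls *elements*, and do not distinguish them. A *renaming* is an injective map on elements that fixes $C$. Renamings preserve models of $\Sigma_i$ and entailment under $\Sigma_i$.

A *template* is a subset of one of the following: a body, a head or a disjunct of $Q_1$ or $Q_2$, or a set $\{R(x_1,\dots,x_r)\}$ with $R\in\mathbf S$. For a set of elements $B\supseteq C$, let $\mathit{cl}(B)$ consist of the Boolean CQs obtained from templates by replacing some variables with elements of $B$. This set is closed under removing atoms and under replacing further variables with elements of $B$.

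For such a CQ $\varphi$, let $\mathit{el}(\varphi)$ consist of $C$ and the elements in $\varphi$. Then $\varphi\in\mathit{cl}(B)$ iff $\mathit{el}(\varphi)\subseteq B$. Moreover,

$$|\mathit{el}(\varphi)\setminus C|+|\mathit{var}(\varphi)|\le w. \tag{1}$$

For an instance $M$, put $\mathit{tp}_B(M)=\{\varphi\in\mathit{cl}(B)\mid M\models\varphi\}$. For a tgd $\sigma$ and values $\bar a$ for its frontier, we write $\mathit{body}_\sigma[\bar a]$ and $\mathit{head}_\sigma[\bar a]$ for the resulting Boolean CQs. For a set $\Gamma$ of Boolean CQs, the instance $N_\Gamma$ is the union of its members, with the variables of each replaced by fresh elements of its own.

#### Amalgamation

**Lemma 16.** *Let $B\supseteq C$. Suppose that $\mathit{dom}(M)\cap\mathit{dom}(M')\subseteq B$ and $\mathit{tp}_B(M)=\mathit{tp}_B(M')$.*

1. *If $X\supseteq C$ and $X\cap\mathit{dom}(M')\subseteq B$, then $\mathit{tp}_X(M\cup M')=\mathit{tp}_X(M)$.*
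2. *If $M$ and $M'$ are models of $\Sigma_i$, then so is $M\cup M'$.*

*Proof.* (1) Let $h$ match $\varphi\in\mathit{cl}(X)$ in $M\cup M'$. Form $\psi$ from the atoms that $h$ does not send into $M$, replacing each variable $x$ with $h(x)\in B$ by $h(x)$. These atoms are sent into $M'$, so all elements of $\psi$ are in $B$. Thus $\psi\in\mathit{tp}_B(M')$, and $\psi$ has a match $g$ in $M$.

The map $h$ sends each variable of $\psi$ into $\mathit{dom}(M')\setminus B$, hence outside $\mathit{dom}(M)$. Such a variable occurs in no atom that $h$ sends into $M$. Using $g$ on the variables of $\psi$ and $h$ elsewhere therefore matches $\varphi$ in $M$.

(2) Consider a match of the body of $\sigma\in\Sigma_i$ with frontier values $\bar a$. By symmetry, assume that the guard, if there is one, is sent into $M$. Part 1 with $X=C\cup\mathit{dom}(M)$ gives $M\models\mathit{body}_\sigma[\bar a]$. Hence $M\models\mathit{head}_\sigma[\bar a]$. ∎

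#### Computing Types

Fix a set $W$ consisting of $C$ and $w$ further elements. Then

$$|\mathit{cl}(W)|\le O(n)\cdot 2^w\cdot(|W|+1)^w=n^{O(w)}.$$

A $\Sigma_i$-*type* is a set $\mathit{tp}_W(M)$ with $M\models\Sigma_i$.

**Lemma 17.** *The set of $\Sigma_i$-types can be computed in time $2^{n^{O(w)}}$.*

*Proof.* Start with all sets $\tau\subseteq\mathit{cl}(W)$ that satisfy two conditions:

- (a) $\mathit{tp}_W(N_\tau)=\tau$.
- (b) For all $\sigma\in\Sigma_i$ and $\bar a$ over $W$, if $\mathit{body}_\sigma[\bar a]\in\tau$, then $\mathit{head}_\sigma[\bar a]\in\tau$.

Call $\tau'$ a *witness* for $\varphi\in\tau$ if it agrees with $\tau$ on $\mathit{cl}(\mathit{el}(\varphi))$ and contains a variable-free instance of $\varphi$. Repeatedly delete any $\tau$ that has a member with no remaining witness. This takes time $2^{n^{O(w)}}$. We show that exactly the types survive.

Let $\tau=\mathit{tp}_W(M)$ with $M\models\Sigma_i$. Condition (a) holds because $N_\tau$ maps to $M$ by a homomorphism that fixes $W$, and (b) is immediate. Let $h$ match $\varphi\in\tau$ in $M$. By (1), some renaming $\pi$ fixes $\mathit{el}(\varphi)$ and moves all values of $h$ into $W$. The type $\mathit{tp}_W(\pi M)$ is a witness for $\varphi$. So no type is ever deleted.

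Conversely, let $\tau$ survive. Build a tree in which each node $t$ has a surviving set $\tau_t$ and a bijective renaming $\iota_t:W\to X_t$. The root has $\tau$ and the identity. For each $\varphi\in\tau_t$, the node $t$ has a child $u$ such that $\tau_u$ is a witness for $\varphi$. The map $\iota_u$ agrees with $\iota_t$ on $\mathit{el}(\varphi)$ and takes fresh values elsewhere.

Let $N_t=N_{\iota_t\tau_t}$, with fresh elements for its variables. Let $M$ consist of the atoms of the variable-free members of all sets $\iota_t\tau_t$. We claim that

$$\mathit{tp}_{X_t}(M)=\iota_t\tau_t\quad\text{for every node }t. \tag{2}$$

The children of $t$ give the inclusion from right to left. For the other inclusion, let $F$ be a finite subtree containing the root. Then $\mathit{tp}_{X_t}(\bigcup_{u\in F}N_u)=\iota_t\tau_t$ for all $t\in F$. For the root alone this is (a). When a leaf $u$ with parent $t$ is added, apply Lemma 16(1) in both directions to the previous union and $N_u$, with $B=X_t\cap X_u$. Their types over $B$ agree by the choice of $\tau_u$. Since $M\subseteq\bigcup_uN_u$ and matches are finite, (2) follows.

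Finally, the frontier values of any body match in $M$ lie in one set $X_t$, because the frontier is empty or guarded. By (2) and (b), the head is satisfied. So $M\models\Sigma_i$, and (2) at the root gives $\mathit{tp}_W(M)=\tau$. ∎

For $\Gamma,\Gamma'\subseteq\mathit{cl}(W)$ we can now decide whether $\Sigma_1\cup\Gamma\models\Gamma'$. This holds iff every $\Sigma_1$-type that contains $\Gamma$ also contains $\Gamma'$.

#### Local Derivations

Let $D$ be an $\mathbf S$-database. Choose a finite set $U\supseteq\mathit{dom}(D)\cup C$ with at least $w$ elements outside $C$. A *window* is a set $X$ with $C\subseteq X\subseteq U$ and $|X\setminus C|=w$.

Let $\Delta\subseteq\mathit{cl}(U)$ be the least set that contains the facts of $D$ and is closed under the following step: if $X$ is a window, $\varphi\in\mathit{cl}(X)$ and $\Sigma_1\cup(\Delta\cap\mathit{cl}(X))\models\varphi$, then $\varphi\in\Delta$.

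**Lemma 18.** *If $D\models Q_1$, then $\Delta$ contains a disjunct of $q_1$.*

*Proof.* For each window $X$, let $M_X$ be the chase of $N_{\Delta\cap\mathit{cl}(X)}$ under $\Sigma_1$. Take its elements outside $X$ to be *private*: they are not in $U$ and occur in no other $M_Y$. By universality of the chase and closure of $\Delta$, we have $\mathit{tp}_X(M_X)=\Delta\cap\mathit{cl}(X)$. The instance $M=\bigcup_XM_X$ contains $D$.

We first show that $\mathit{tp}_U(M)\subseteq\Delta$. Let $h$ match $\varphi\in\mathit{cl}(U)$ in $M$. By (1), some window $X$ contains $\mathit{el}(\varphi)$ and all values of $h$ that lie in $U$. Assign each atom of $\varphi$ to a window $Y$ such that $M_Y$ contains its image. Let $\varphi_Y$ consist of the atoms assigned to $Y$, with the variables sent into $U$ replaced by their values.

Each $\varphi_Y$ belongs to $\mathit{cl}(X\cap Y)$ and holds in $M_Y$. It therefore belongs to $\Delta$ and holds in $M_X$. Different $\varphi_Y$ share no variables, since $h$ sends their variables to private elements. Their matches thus combine into a match of $\varphi$ in $M_X$, and so $\varphi\in\Delta$.

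Next we show that $M\models\Sigma_1$. Let $h$ match the body of a tgd. Choose $X$ such that the guard is sent into $M_X$, or choose any $X$ if the frontier is empty. Form $\psi\in\mathit{cl}(X)$ from the body atoms not sent into $M_X$, replacing the variables sent into $X$ by their values. Since $M\models\psi$, we have $\psi\in\Delta$, so $\psi$ has a match $g$ in $M_X$.

The map $h$ sends each variable of $\psi$ into $\mathit{dom}(M_Y)\setminus X$ for some $Y\ne X$, hence outside $\mathit{dom}(M_X)$. Such a variable occurs in no atom sent into $M_X$, and in particular is not in the frontier. Using $g$ on these variables and $h$ elsewhere gives a body match in $M_X$ with the same frontier values. So the head is satisfied.

As $M$ is a model of $\Sigma_1$ containing $D$, some disjunct of $q_1$ holds in $M$. That disjunct belongs to $\Delta$. ∎

#### The Algorithm

We compute a set $\mathcal R$ of pairs $(\Gamma,\tau)$, where $\Gamma\subseteq\mathit{cl}(W)$ and $\tau$ is a $\Sigma_2$-type. It is the least set closed under three rules.

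- **(R1)** If $\Gamma$ is a possibly empty set of $\mathbf S$-facts in $\tau$, then $(\Gamma,\tau)\in\mathcal R$.
- **(R2)** If $(\Gamma,\tau),(\Gamma',\tau)\in\mathcal R$ and $\Sigma_1\cup\Gamma\cup\Gamma'\models\Gamma''$, then $(\Gamma'',\tau)\in\mathcal R$.
- **(R3)** Let $(\Gamma,\tau)\in\mathcal R$ with $\Gamma\subseteq\mathit{cl}(B)$ and $C\subseteq B\subseteq W$. Let $\pi$ be a permutation of $W$ fixing $C$, and let $\tau'$ be a $\Sigma_2$-type with $\tau'\cap\mathit{cl}(\pi B)=\pi(\tau\cap\mathit{cl}(B))$. Then $(\pi\Gamma,\tau')\in\mathcal R$.

By Lemma 17, $\mathcal R$ can be computed in time $2^{n^{O(w)}}$. The next lemma therefore proves Proposition 8.

**Lemma 19.** *$Q_1\not\subseteq Q_2$ iff there is $(\Gamma,\tau)\in\mathcal R$ such that $\Gamma$ contains a disjunct of $q_1$ and $\tau$ contains no disjunct of $q_2$.*

*Proof.* ($\Leftarrow$) We show by induction that for every $(\Gamma,\tau)\in\mathcal R$ there are an $\mathbf S$-database $D$ and an instance $M\supseteq D$ with

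$$\Sigma_1\cup D\models\Gamma,\qquad M\models\Sigma_2,\qquad\mathit{tp}_W(M)=\tau.$$

For a pair as in the lemma, this gives $D\models Q_1$ and $D\not\models Q_2$.

For (R1), take $D=\Gamma$ and any model of type $\tau$.

For (R2), take the databases and models for the two premises, and rename their elements outside $W$ apart. Their unions have the required properties by Lemma 16 with $B=W$.

For (R3), take $D,M$ for the premise and a model $M'$ of type $\tau'$. Rename $D$ and $M$ by $\pi$ on $B$, sending all other elements outside $W\cup\mathit{dom}(M')$. Call the results $\hat D$ and $\hat M$. Then $\Sigma_1\cup\hat D\models\pi\Gamma$. The instances $M'$ and $\hat M$ overlap only in $\pi B$ and have the same type over it. By Lemma 16, $M'\cup\hat M$ is a model of $\Sigma_2$ whose type over $W$ is $\tau'$.

($\Rightarrow$) Let $D\models Q_1$, and let $M\supseteq D$ be a model of $\Sigma_2$ in which $q_2$ fails. Define $\Delta$ from $D$ as above. For a window $X$ and a bijective renaming $\iota:X\to W$, the set $\tau_\iota=\iota(\mathit{tp}_X(M))$ is a $\Sigma_2$-type. We claim that

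$$(\{\iota\varphi\},\tau_\iota)\in\mathcal R$$

for all $\varphi\in\Delta$, all windows $X\supseteq\mathit{el}(\varphi)$ and all such $\iota$.

For a given $\varphi$, it suffices to prove this for one choice of $X$ and $\iota$. Any other choice $X',\iota'$ then follows by (R3), with $B=\iota(\mathit{el}(\varphi))$ and a permutation $\pi$ that agrees with $\iota'\circ\iota^{-1}$ on $B$.

We argue by induction on the construction of $\Delta$. For facts of $D$, use (R1). Suppose that $\varphi$ is obtained in a window $X$ from earlier members $\varphi_1,\dots,\varphi_r$ of $\Delta\cap\mathit{cl}(X)$. By induction, the pairs $(\{\iota\varphi_j\},\tau_\iota)$ are in $\mathcal R$. So is $(\varnothing,\tau_\iota)$, by (R1). Repeated use of (R2) gives the claim for $\varphi$.

By Lemma 18, the claim applies to a disjunct of $q_1$. No $\tau_\iota$ contains a disjunct of $q_2$. ∎

## PROOFS OF SECTION 5

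### Proof of Theorem 11

It remains to prove 3ExpTime-hardness.

#### The Machine

The class 3ExpTime equals alternating doubly exponential space [10]. Building the input into the machine shows that the following problem is 3ExpTime-hard. We are given $m\ge2$ in unary and an alternating machine $\mathcal M$. Started on the blank tape, $\mathcal M$ stays within the cells $1,\dots,L-2$, where $L=2^{2^m}$. The question is whether it accepts.

Each state has a *mode*: $\exists$, $\forall$, accepting or rejecting. A configuration of mode $\exists$ or $\forall$ has two successors, numbered $0$ and $1$. The *winning* configurations form the least set that contains the accepting ones, the existential ones with a winning successor, and the universal ones with two winning successors. The machine accepts iff its initial configuration is winning.

Let $\Lambda$ consist of $\#$, the tape symbols, and the *head symbols*, which are pairs of a state and a tape symbol. A configuration is a word $u_0\cdots u_{L-1}$ over $\Lambda$ with $u_0=u_{L-1}=\#$ and exactly one head symbol. The initial configuration is $\#\,(s_0,\sqcup)\sqcup\cdots\sqcup\#$.

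We can compute in polynomial time functions $F_0,F_1:\Lambda^3\to\Lambda$ such that successor $d$ of a reachable non-halting configuration $u$ has the symbol $F_d(u_{j-1},u_j,u_{j+1})$ at each position $0<j<L-1$.

We construct $Q_1$ and $Q_2$ such that $\mathcal M$ accepts iff $Q_1\not\subseteq Q_2$.

#### Data Schema $\mathbf S$

**Convention.** Every predicate has two additional final arguments, which we do not display. In every atom of every tgd, they hold the variables $z,o$. These variables may also occur in displayed positions. For $0\le i<2^m$, let $\langle i\rangle$ be the $m$-tuple that spells $i$ in binary, most significant digit first, with $z$ for zero and $o$ for one.

The indices $b,e,d$ and their primed versions range over $\{0,1\}$. The index $a$ ranges over $\Lambda$, and $\mu$ over $\{\exists,\forall,\mathrm{acc}\}$. The data predicates and their intended meanings are:

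- $\mathit{Init}(c)$ and $\mathit{Mode}_\mu(c)$: configuration $c$ is initial, or has mode $\mu$.
- $\mathit{Succ}_d(c,c')$: configuration $c'$ is successor $d$ of $c$.
- $\mathit{First}(c,x)$, $\mathit{Next}(c,x,x')$ and $\mathit{Last}(x)$: the order of the cells of $c$.
- $\mathit{Sym}_a(c,x)$: cell $x$ of $c$ holds the symbol $a$.
- $\mathit{Bit}_{b,e}(x,\langle i\rangle)$: bit $i$ of the address of $x$ is $b$, and the carry into this bit when adding one is $e$.

Below, $\bar y_j$ abbreviates $y_1,\dots,y_j$.

#### The Query $Q_1$

The set $\Sigma_1$ consists of the following tgds, for all values of the indices and $1\le j\le m$.

$$\begin{aligned}
\mathit{Bit}_{b,e}(x,\bar y_m)&\to A_m(x,\bar y_m)\\
A_j(x,\bar y_{j-1},z),\ A_j(x,\bar y_{j-1},o)&\to A_{j-1}(x,\bar y_{j-1})\\
\mathit{Sym}_a(c,x),\ A_0(x)&\to\mathit{Cell}(c,x)\\
\mathit{Cell}(c,x),\ \mathit{Sym}_\#(c,x),\ \mathit{Last}(x)&\to\mathit{Tail}(c,x)\\
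\mathit{Next}(c,x,x'),\ \mathit{Cell}(c,x),\ \mathit{Tail}(c,x')&\to\mathit{Tail}(c,x)\\
\mathit{First}(c,x),\ \mathit{Sym}_\#(c,x),\ \mathit{Tail}(c,x)&\to\mathit{Conf}(c)\\
\mathit{Succ}_d(c,c'),\ \mathit{Win}(c')&\to\mathit{Win}_d(c)\\
\mathit{Conf}(c),\ \mathit{Mode}_{\mathrm{acc}}(c)&\to\mathit{Win}(c)\\
\mathit{Conf}(c),\ \mathit{Mode}_\exists(c),\ \mathit{Win}_d(c)&\to\mathit{Win}(c)\\
\mathit{Conf}(c),\ \mathit{Mode}_\forall(c),\ \mathit{Win}_0(c),\ \mathit{Win}_1(c)&\to\mathit{Win}(c)\\
\mathit{Init}(c),\ \mathit{Win}(c)&\to\mathit{Goal}
\end{aligned}$$

In each tgd the first body atom contains all variables, so $\Sigma_1$ is guarded. The query of $Q_1$ asks whether some $\mathit{Goal}$-atom exists.

#### The Query $Q_2$

The set $\Sigma_2$ contains the following tgds, for all $b,e,e'$ and $1\le j\le m$.

$$\begin{aligned}
\mathit{Bit}_{b,e}(x,\bar y_m),\ \mathit{Bit}_{b,e'}(x',\bar y_m)&\to E_m(x,x',\bar y_m)\\
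E_j(x,x',\bar y_{j-1},z),\ E_j(x,x',\bar y_{j-1},o)&\to E_{j-1}(x,x',\bar y_{j-1})
\end{aligned}$$

It also contains $p\to\mathit{Err}(\bar v)$ for each conjunction $p$ listed below. Here $\bar v$ lists all variables of $p$, padded with copies of $z$ to a common length.

*Errors in addresses:*

1. $\mathit{Bit}_{b,0}(x,z,\dots,z)$.
2. $\mathit{Bit}_{b,e}(x,\bar y_j,z,o,\dots,o),\ \mathit{Bit}_{b',e'}(x,\bar y_j,o,z,\dots,z)$, for $0\le j<m$ and $e'\ne b\wedge e$.
3. $\mathit{Next}(c,x,x'),\ \mathit{Bit}_{b,e}(x,\bar y_m),\ \mathit{Bit}_{b',e'}(x',\bar y_m)$, for $b'\ne b\oplus e$.
4. $\mathit{Next}(c,x,x'),\ \mathit{Bit}_{1,1}(x,o,\dots,o)$.
5. $\mathit{First}(c,x),\ \mathit{Bit}_{1,e}(x,\bar y_m)$.
6. $\mathit{Last}(x),\ \mathit{Bit}_{0,e}(x,\bar y_m)$.

*Errors in the computation:*

7. $\mathit{Init}(c),\ \mathit{First}(c,x),\ \mathit{Next}(c,x,x'),\ \mathit{Sym}_a(c,x')$, for $a\ne(s_0,\sqcup)$.
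8. $\mathit{Init}(c),\ \mathit{Next}(c,x_1,x_2),\ \mathit{Next}(c,x_2,x_3),\ \mathit{Next}(c,x_3,x_4),\ \mathit{Sym}_a(c,x_3)$, for $a\ne\sqcup$.
9. $\mathit{Mode}_\mu(c),\ \mathit{Sym}_a(c,x)$, for each head symbol $a$ whose state does not have mode $\mu$.
10. For all $d,a_1,a_2,a_3$ and $a\ne F_d(a_1,a_2,a_3)$:

$$\begin{gathered}
\mathit{Next}(c,x_1,x_2),\ \mathit{Next}(c,x_2,x_3),\ \mathit{Sym}_{a_1}(c,x_1),\ \mathit{Sym}_{a_2}(c,x_2),\ \mathit{Sym}_{a_3}(c,x_3),\\
\mathit{Succ}_d(c,c'),\ E_0(x_2,x'),\ \mathit{Sym}_a(c',x').
\end{gathered}$$

The query of $Q_2$ asks whether some $\mathit{Err}$-atom exists.

Every tgd of $\Sigma_2$ is constant-free and has one head atom, which contains all its body variables. No variable is marked, so $\Sigma_2$ is sticky. It is also non-recursive. Neither ontology uses existential quantifiers, and both OMQs can be constructed in polynomial time.

#### Correctness

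**If $\mathcal M$ accepts, then $Q_1\not\subseteq Q_2$.** Take a finite tree of configurations showing that the initial configuration is winning. We build a database $D$ with two distinct constants as the values of $z$ and $o$. It has a constant $c$ for each tree node, and constants $x_{c,0},\dots,x_{c,L-1}$ for the cells of that node.

Include exactly the facts prescribed by the intended meanings, with $\mathit{Init}$ at the root and $\mathit{Succ}_d$ along the tree edges. In particular, $\mathit{Bit}_{b,e}(x_{c,j},\langle i\rangle)$ holds iff $b$ is bit $i$ of $j$ and $e$ is the conjunction of the lower bits of $j$.

The set $\Sigma_1$ derives $A_0$ for every cell and $\mathit{Conf}$ for every node. It then derives $\mathit{Win}$ from the leaves up to the root. Hence $D\models Q_1$.

The set $\Sigma_2$ derives $E_0(x_{c,j},x_{c',j'})$ exactly when $j=j'$. Patterns 1–6 have no match, because addresses and carries are correct. Patterns 7–9 have no match, because the initial configuration and the modes are correct. Pattern 10 has no match, because each tree edge is a correct transition. Hence $D\not\models Q_2$.

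**If $Q_1\not\subseteq Q_2$, then $\mathcal M$ accepts.** Let $D\models Q_1$ and $D\not\models Q_2$. Fix the values of $z,o$ in a derived $\mathit{Goal}$-atom. Every tgd preserves the last two arguments, so we consider only atoms with these values. We do not need the two values to be distinct. No error pattern has a match, and no tgd derives a data atom.

Whenever $A_0(x)$ is derived, we can choose, for every $i<2^m$, bits $b_i(x)$ and $e_i(x)$ such that

$$\mathit{Bit}_{b_i(x),e_i(x)}(x,\langle i\rangle)\in D.$$

Fix such choices, and put $\mathit{addr}(x)=\sum_ib_i(x)2^i$. Patterns 1 and 2 give $e_0(x)=1$ and $e_{i+1}(x)=b_i(x)\wedge e_i(x)$. So the $e_i(x)$ are the carries for adding one to $\mathit{addr}(x)$.

Whenever $\mathit{Conf}(c)$ is derived, a derivation of it provides elements $x_0,\dots,x_r$ with $\mathit{First}(c,x_0)$, $\mathit{Last}(x_r)$ and $\mathit{Next}(c,x_j,x_{j+1})$ for $j<r$. For each $x_j$, it also provides $A_0(x_j)$ and a symbol $u_j$ with $\mathit{Sym}_{u_j}(c,x_j)$. We can take $u_0=u_r=\#$. Fix these choices for each such $c$.

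Patterns 3 and 4 give $\mathit{addr}(x_{j+1})=\mathit{addr}(x_j)+1$, with no overflow. Patterns 5 and 6 give $\mathit{addr}(x_0)=0$ and $\mathit{addr}(x_r)=L-1$. Therefore $r=L-1$ and $\mathit{addr}(x_j)=j$. Write $u(c)=u_0\cdots u_{L-1}$.

These words have three properties.

- (i) If $\mathit{Init}(c)\in D$, then $u(c)$ is the initial configuration. Pattern 7 fixes position $1$, and pattern 8 fixes positions $2,\dots,L-2$.
- (ii) If $u(c)$ is a configuration and $\mathit{Mode}_\mu(c)\in D$, then its mode is $\mu$, by pattern 9.
- (iii) Suppose that $u(c)$ is a reachable non-halting configuration, $\mathit{Succ}_d(c,c')\in D$, and $\mathit{Conf}(c')$ is derived. Then $u(c')$ is successor $d$ of $u(c)$. Indeed, the cells chosen at position $j$ for $c$ and $c'$ have the same address, so $\Sigma_2$ derives $E_0$ for them. Pattern 10 then fixes every position $0<j<L-1$ of $u(c')$, and both ends hold $\#$.

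We now show that if $\mathit{Win}(c)$ is derived and $u(c)$ is a reachable configuration, then $u(c)$ is winning. The proof is by induction on the derivation. By (ii), $u(c)$ has the mode named in the last tgd applied. If this mode is accepting, we are done. Otherwise, each premise $\mathit{Win}_d(c)$ comes from a fact $\mathit{Succ}_d(c,c')$ and an earlier atom $\mathit{Win}(c')$. By (iii), $u(c')$ is successor $d$ of $u(c)$, and by induction it is winning. Hence $u(c)$ is winning.

Since $\mathit{Goal}$ is derived, some $c$ satisfies both $\mathit{Init}(c)$ and $\mathit{Win}(c)$. By (i), the initial configuration is winning, so $\mathcal M$ accepts. ∎
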